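# A Three-Quarters Rate for Prediction Regions in Regression with Independent Errors of Unknown Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider iid cases from a regression model whose additive error is independent of the predictors. A prediction region has slack $\rho$ if it has coverage $1-\delta$ and, with high probability, is no larger than the smallest ellipsoid with coverage $1-\delta+\rho$ under the true model. For linear regression with $p$ predictors and a fixed number of responses, the best possible slack is shown to be $(p/n)^{3/4}+n^{-1/2}$, up to logarithmic factors. The upper bound needs no further assumption on the errors or the predictors. Shifting a fixed set by the least squares fit can give slack of order $(p/n)^{1/2}$.

The general method uses exhaustive search. For one response, standard normal predictors, and a coefficient norm and error pdf bounded by $n$, a polynomial time method attains the exponent $3/4$ when the errors are unimodal. Without unimodality, the best exponent for polynomial time intervals is $1/2$, assuming that the continuous learning with errors problem is hard.

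KEY WORDS: conformal prediction, highest density region, minimax rate, multivariate regression, prediction interval, pseudodata, shorth.

## 1. Introduction

This paper finds how quickly a prediction region for an $m\times 1$ response can approach the best region under the model

$$y_i=g(x_i)+e_i. \tag{1}$$

The $n$ training cases $(x_i,y_i)$ and the future case $(x_f,y_f)$ are iid, $e_i$ is independent of $x_i$, and $g$ belongs to a known class $\mathcal G$. The error distribution $F$ and the predictor distribution are unknown. The errors need not have a mean, and any intercept is regarded as part of the error.

Write $q=1-\delta$, and let $|A|$ be the volume of $A$. An ellipsoid is a set $\{z:(z-v)^TM(z-v)\le 1\}$ with $M$ positive definite. Let

$$V_F(s)=\inf\{|A|: A \text{ is an ellipsoid and } F(A)\ge s\},$$

with $\inf\emptyset=\infty$. For $m=1$ this is the length of the population shorth. It is the volume of the highest density region if $m=1$ and the errors have a unimodal pdf, or if the errors are elliptically contoured with a nonincreasing generator. See Hyndman (1996).

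A method that produces a region $\mathcal R$ from the training data and $x_f$ has *slack* $\rho$ on a family of models if, for every model in the family,

$$P(y_f\in\mathcal R)\ge q \quad\text{and}\quad P\big(|\mathcal R|\le V_F(q+\rho)\big)\ge 1-1/n. \tag{2}$$

Slack expresses excess volume in units of probability, so it can be compared across all error distributions.

Olive (2015) makes regions from the pseudodata $\hat y_f+\hat e_i$, using the shorth or a Mahalanobis distance, and gives conditions for asymptotic optimality. Also see Olive (2013). The cost of estimating $g$ is handled there by an empirical correction involving the degrees of freedom. The question here is the size of that cost when $F$ is unrestricted.

Two kinds of answer are available. Uniform convergence over a class of regions of dimension $d$ gives slack of order $(d/n)^{1/2}$, up to logarithms, without using independence of the errors. See Scott and Nowak (2006), Le Bars and Humbert (2025), and Gao, Shan, Srinivas, and Vijayaraghavan (2025) for results of this kind. Lei, G'Sell, Rinaldo, Tibshirani, and Wasserman (2018) bound the cost by the mean squared error of the fit, which is smaller, but they need a symmetric unimodal pdf with a bounded derivative. For other recent work on highest density sets, see Braun, Jordan, and Bach (2026) and Ohn (2026).

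Section 2 shows that independence alone improves the exponent from $1/2$ to $3/4$. Smoothness, symmetry, unimodality, and moments are not needed. The function $g$ is estimated by making the pseudodata as hard as possible to tell from the data. Section 3 shows that $3/4$ is optimal, and Section 4 treats computation. The table summarizes the results for one response. Rows two and three assume standard normal predictors, with the coefficient norm and the error pdf bounded by $n$.

| Setting | Best exponent of $p/n$ | Source |
|---|---|---|
| Model (1), any errors and predictors | $3/4$ | Theorems 3, 4 |
| Polynomial time intervals, unimodal errors | $3/4$ | Theorems 4, 6 |
| Polynomial time intervals, errors of any shape | $1/2$, under a hardness assumption | Theorems 6, 7 |
| A set shifted by the least squares fit | at most $1/2$ | Example 3 |
| Errors may depend on the predictors | at most $1/2$ | Example 4 |

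Several ingredients are known. Manski (1983) and Brown and Wegkamp (2002) estimate parameters by minimizing a distance from independence. Baraud, Birgé, and Sart (2017) give Hellinger risk bounds for regression with irregular errors, and Compton and Valiant (2025) compare square roots of interval counts to estimate a location. The new step is Theorem 2, which converts a distance $H$ from independence into a coverage loss of order $H^{3/2}$ for every $F$.

Below, $C$ and $c$ are positive constants that may change from line to line. They are absolute in the upper bounds and may depend on $\delta$ in the lower bounds. The usual measurability conditions on $\mathcal G$ are assumed.

## 2. Prediction Regions for Additive Error Regression

Let $n\ge 6$, and form three disjoint groups of $n_0=\lfloor n/3\rfloor$ training cases. Put $\epsilon_n=C_0\sqrt{(m^2+\log n)/n}$, where $C_0$ is a large constant. The region is made in three steps.

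i) From the first group, compute a list $\mathcal L$ of at most $n^6$ candidate functions.

ii) Over all $h\in\mathcal L$, find the smallest ellipsoid that contains at least a fraction $\min(q+2\epsilon_n,1)$ of the residuals $y_i-h(x_i)$ in the second group. Flat ellipsoids are allowed here, so the minimum is attained. Call the minimizers $\hat h$ and $\hat A$. For $m=1$, $\hat A$ is a shorth.

iii) Let $D(r)$ be the smallest factor by which $\hat A$ must be dilated about its center to contain $r$, with $D(r)=\infty$ if there is no such factor. Let $D_{(j)}$ be the order statistics of $D(y_i-\hat h(x_i))$ in the third group, with $D_{(n_0+1)}=\infty$. Use

$$\mathcal R=\{y: D(y-\hat h(x_f))\le D_{(j_n)}\},\qquad j_n=\lceil (n_0+1)q\rceil. \tag{3}$$

The first theorem is a standard calibration argument. It reduces the problem to finding a good list.

**Theorem 1.** a) For any iid cases, $P(y_f\in\mathcal R)\ge q$.

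b) Condition on the first group. Suppose that for every ellipsoid $A$ there are $h\in\mathcal L$ and $v\in\mathbb R^m$ such that $P(y-h(x)\in A+v)\ge F(A)-\gamma$. Then $|\mathcal R|\le V_F(q+\gamma+3\epsilon_n)$ with probability at least $1-2/n^2$.

**Proof.** a) Given the first two groups, the future value of $D$ is exchangeable with the $n_0$ values from the third group. This is the split conformal argument. See Lei et al. (2018).

b) Ellipsoids have VC dimension at most $Cm^2$. By the VC inequality and a union bound over $\mathcal L$, with probability at least $1-n^{-2}$ all sample proportions in step ii) are within $\epsilon_n$ of their probabilities. This extends to flat ellipsoids by decreasing limits.

Suppose $F(A)\ge q+\gamma+3\epsilon_n$. If there is no such ellipsoid, there is nothing to prove. A translate of $A$ is feasible in step ii), so $|\hat A|\le |A|$. Also $P(y-\hat h(x)\in\hat A)\ge q+\epsilon_n$. Since $j_n\le n_0q+2$, Hoeffding's inequality gives $D_{(j_n)}\le 1$ with probability at least $1-n^{-2}$. Then $|\mathcal R|\le|\hat A|$. □

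Next the list is constructed. Let $\mathcal D$ be the class of functions $v+g_1-g_2$ with $v\in\mathbb R^m$ and $g_1,g_2\in\mathcal G$. For an ellipsoid $A$ and $a,b\in\mathcal D$, consider the set

$$\{(x,r): r\in A+a(x)+[0,\infty)\,b(x)\}. \tag{4}$$

Its section at $x$ is a shifted ellipsoid swept along a ray. The choice $b=0$ is allowed. Let $\mathcal S$ consist of the sets (4) and all set differences of two of them.

Let $x'$ be a copy of $x$ that is independent of $(x,y)$. For $h\in\mathcal G$, define

$$P_h(S)=P\big((x,\,y-h(x))\in S\big),\qquad Q_h(S)=P\big((x',\,y-h(x))\in S\big),$$

$$H(h)=\sup_{S\in\mathcal S}\left|\sqrt{P_h(S)}-\sqrt{Q_h(S)}\right|. \tag{5}$$

Thus $Q_h$ attaches a residual to an unrelated predictor vector, as is done when pseudodata are formed. Under model (1), $H(g)=0$.

**Theorem 2.** Assume model (1) and fix $h\in\mathcal G$. Let $G$ be the distribution of $y-h(x)$, and let $G_x$ be its conditional distribution given $x$. Let $A$ be any ellipsoid.

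a) There is a vector $v$ such that $G(A+v)\ge F(A)-10H(h)^{3/2}$.

b) $E|G_x(A)-G(A)|\le 8H(h)$.

**Proof.** Write $H=H(h)\le 1$. Factoring a difference of squares gives, for $S\in\mathcal S$,

$$|P_h(S)-Q_h(S)|\le\min\left(2H,\ 2H\sqrt{P_h(S)}+H^2\right). \tag{6}$$

Let $\Delta=g(x)-h(x)$, $\Delta'=g(x')-h(x')$, and $u=\Delta'-\Delta$. Then $G_x(\cdot)=F(\cdot-\Delta)$, and $u$ has the same distribution as $-u$.

First the mass near the boundary of $A$ is bounded. Let $K$ be convex. If $z\in K$ and $z-su\in K$ for some $s\ge 1$, then $z-u\in K$. Hence $K\setminus(K+u)$ does not meet $K+[1,\infty)u$, and

$$F\big(K\setminus(K+u)\big)\le F\big(K+[0,\infty)u\big)-F\big(K+[1,\infty)u\big). \tag{7}$$

Take $K$ to be $A$, $A-u$, or $A-\Delta'$, and put $W=K+\Delta'+[0,\infty)u$. The right side of (7) is

$$G_{x'}(W)-G_x(W)=[G_{x'}(W)-G(W)]+[G(W)-G_x(W)].$$

For fixed $x$, the set $S=\{(x',r):r\in W\}$ has the form (4). The mean of the first bracket over $x'$ is $P_h(S)-Q_h(S)\le 2H$. The second bracket is bounded in the same way, with $x'$ fixed. So for each of the three choices of $K$,

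$$E\,F\big(K\setminus(K+u)\big)\le 4H. \tag{8}$$

a) Fix $x'$, and define two members of $\mathcal S$ by

$$S^+=\{(x,r): r\in (A+\Delta)\setminus(A+\Delta')\},\qquad S^-=\{(x,r): r\in (A+\Delta')\setminus(A+\Delta)\}.$$

The difference of their indicators is $I(r\in A+\Delta)-I(r\in A+\Delta')$. The first term has mean $F(A)$ under $P_h$ and mean $E\,G(A+\Delta)$ under $Q_h$. The second term depends only on $r$, so it has the same mean under both. By (6),

$$F(A)-E\,G(A+\Delta)=(P_h-Q_h)(S^+)-(P_h-Q_h)(S^-)\le 2H\left(\sqrt{P_h(S^+)}+\sqrt{P_h(S^-)}\right)+2H^2.$$

The left side does not depend on $x'$. The mean of $P_h(S^+)$ over $x'$ is $E\,F(A\setminus(A+u))$. The mean of $P_h(S^-)$ is $E\,F((A+u)\setminus A)=E\,F((A-u)\setminus A)$. Both are at most $4H$ by (8). Averaging over $x'$ and using Jensen's inequality gives

$$F(A)-E\,G(A+\Delta)\le 8H^{3/2}+2H^2\le 10H^{3/2}.$$

Some value $v$ of $\Delta$ does at least as well as the average.

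b) With $K=A-\Delta'$, $G_{x'}(A)-G_x(A)=F(K)-F(K+u)\le F(K\setminus(K+u))$. By (8) and symmetry, $E|G_{x'}(A)-G_x(A)|\le 8H$. Now apply Jensen's inequality to the mean over $x'$. □

To estimate $g$, arrange the first group into $N=\lfloor n_0/2\rfloor$ pairs, giving iid triples $(x,y,x')$. Let $\hat H(h)$ be (5) with probabilities replaced by sample proportions, and let

$$\hat g=\arg\min_{h\in\mathcal G}\hat H(h). \tag{9}$$

The minimum exists because $\hat H$ takes finitely many values. Let $d\ge 1$ be the VC dimension of the class of events in $(x,y,x')$ that define $P_h(S)$ and $Q_h(S)$, as $h$ and $S$ vary. This number plays the role of the degrees of freedom.

**Theorem 3.** Use region (3) with any list that contains $\hat g$.

a) The coverage is at least $q$ for any iid cases, whether or not model (1) holds.

b) Under model (1), for every error distribution and every predictor distribution, the region has slack

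$$\rho_n=C\left(\frac{d\log n}{n}\right)^{3/4}+C\sqrt{\frac{m^2+\log n}{n}}. \tag{10}$$

c) Suppose model (1) holds and $\mathcal L=\{\hat g\}$. Let $\pi(x_f)$ be the coverage given the training data and $x_f$. With probability at least $1-1/n$, the mean absolute deviation of $\pi(x_f)$ about its mean over $x_f$ is at most $C\sqrt{d\log n/n}$.

**Proof.** Part a) is Theorem 1a).

For b), use the relative VC inequalities. For a class of events of VC dimension $d$ and $N$ iid observations, with probability at least $1-\zeta$, every event has probability $P$ and sample proportion $\hat P$ satisfying

$$|P-\hat P|\le 2\sqrt{\max(P,\hat P)}\ \sqrt{\frac{d\log(2N+1)+\log(8/\zeta)}{N}}.$$

See Boucheron, Bousquet, and Lugosi (2005, Theorem 5.1). Take $\zeta=n^{-2}$. Then $|\sqrt P-\sqrt{\hat P}|\le\eta=C\sqrt{d\log n/n}$ for every event, so

$$H(\hat g)\le\hat H(\hat g)+2\eta\le\hat H(g)+2\eta\le H(g)+4\eta=4\eta.$$

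By Theorem 2a), Theorem 1b) applies with $\gamma=10(4\eta)^{3/2}$. The total failure probability is at most $3/n^2\le 1/n$.

Part c) follows from Theorem 2b). That bound holds for all ellipsoids at once, and for flat ellipsoids by decreasing limits. □

**Example 1.** In the multivariate linear model, $g(x)=B^Tx$ with $B$ a $p\times m$ matrix. Let $A$ have center $v$ and matrix $M$, and put $z=r-v-a(x)$ and $b=b(x)$. Minimizing a quadratic along the ray shows that $(x,r)$ is in (4) if and only if either $z^TMz\le 1$, or both

$$b^TMz>0\quad\text{and}\quad (z^TMz-1)\,b^TMb\le (b^TMz)^2.$$

So each event is given by a bounded number of polynomial inequalities of bounded degree in at most $Cm(p+m)$ parameters. A class given by a fixed Boolean formula in $s$ inequalities of degree at most $t$ in $k$ parameters has VC dimension at most $2k\log_2(8est)$. See Goldberg and Jerrum (1995). Hence $d\le Cm(p+m)$.

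For fixed $m$ and $p\le(n/\log n)^{1/3}$, the slack (10) is of order $\sqrt{\log n/n}$. This is the order that Theorem 1 gives when $g$ is known.

**Example 2.** Suppose $B$ has at most $k$ nonzero rows. Each event involves at most nine members of $\mathcal G$, and hence at most $9k$ predictors. A union of $J$ classes of VC dimension $d_0$ has dimension at most $C(d_0+\log J)$. Thus $d\le C[m(k+m)+k\log p]$, and (10) is useful even if $p$ is much larger than $n$.

## 3. Lower Bounds

This section uses the excess mass identity. See Polonik (1995). Let the errors have pdf $f$, and let $A$ be a ball with $F(A)=q$ such that $f\ge\lambda$ on $A$ and $f\le\lambda$ off $A$. For any set $R$ of finite volume,

$$[F(A)-\lambda|A|]-[F(R)-\lambda|R|]=\int_{A\triangle R}|f-\lambda|.$$

Given a method with slack $\rho$, let $R=\mathcal R-g(x_f)$ if $|\mathcal R|\le V_F(q+\rho)$, and let $R$ be empty otherwise. Then $E\,F(R)\ge q-1/n$, so

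$$E\int_{A\triangle R}|f-\lambda|\le\frac1n+\lambda\,[V_F(q+\rho)-V_F(q)]. \tag{11}$$

**Theorem 4.** Fix $0<\delta<1$. Let $g(x)=B^Tx$ with $x\sim N_p(0,I)$, and let $n\ge Cmp$. If a method has slack $\rho$ for all $B$ and all spherically symmetric nonincreasing error pdfs, then

$$\rho\ge c\left(\frac{mp}{n}\right)^{3/4}+\frac{c}{\sqrt{n\log n}}.$$

The regions may have any shape. The first term is needed even if the error pdf is known.

**Proof.** Assume $\rho\le\delta/2$, since otherwise there is nothing to prove. It is enough to obtain the two terms separately.

*The first term.* Let $U(z)=2\log(1+\|z\|^{2m})$, and let $F_0$ have pdf $f_0$ proportional to $e^{-U}$. Under $F_0$, the variable $\|z\|^m$ has pdf $(4/\pi)(1+s^2)^{-2}$ on $s>0$, whatever the value of $m$. For $0<\epsilon\le 1$, let

$$f=\frac{f_0\,(1+\epsilon I_A)}{1+\epsilon F_0(A)},$$

where $A$ is the centered ball with $F_0(A)=q/(1+\epsilon\delta)$. Then $F(A)=q$. The radius $t$ of $A$ satisfies $c\le t^m\le C$, and hence $c\le t\le C$. Also $f_0\le C/|A|$ everywhere, and $f\ge c/|A|$ on the ball of probability $q+\delta/2$.

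Take $\lambda$ at the middle of the jump of $f$. Then $|f-\lambda|\ge c\epsilon/|A|$ everywhere, and (11) gives

$$\epsilon\,E|A\triangle R|/|A|\le C(\rho+1/n). \tag{12}$$

The set $A\setminus(A+u)$ has the same volume as a central slab of $A$ of width $\|u\|$. Therefore

$$c\min(1,\sqrt m\|u\|)\le|A\triangle(A+u)|/|A|\le C\sqrt m\|u\|. \tag{13}$$

The Kullback–Leibler divergence of $f$ from its shift by $u$ is

$$KL(u)=E[U(e-u)-U(e)]+\log(1+\epsilon)\,[F(A)-F(A+u)].$$

The Laplacian of $U$ is at most $4m(3m-2)\|z\|^{2m-2}/(1+\|z\|^{2m})\le 12m^2$. So the Laplacian of $-f_0$ is at most $12m^2f_0$. Thus both $E\,U(e-u)$ and $-F_0(A+u)$ are radial functions of $u$ with Laplacian at most $12m^2$. Integrating along the radius, each exceeds its value at $0$ by at most $6m\|u\|^2$. By (13),

$$F(A)-F(A+u)\le 6m\|u\|^2+\epsilon F_0\big(A\setminus(A+u)\big)\le 6m\|u\|^2+C\epsilon\sqrt m\|u\|.$$

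Hence

$$KL(u)\le C\left(m\|u\|^2+\epsilon^2\sqrt m\|u\|\right). \tag{14}$$

Let $w=c_1\sqrt{mp/n}$ and $\epsilon=\sqrt w$. By comparison of volumes, the Frobenius ball of radius $w/\sqrt m$ contains $8^{mp}$ matrices at mutual distance at least $w/(8\sqrt m)$. For two of them put $u=(B-B')^Tx$, so that $E\|u\|^2=\|B-B'\|_F^2$. By (14), the divergence between the two training samples is at most $Cnw^2$. This is at most $(mp\log 8)/6$ if $c_1$ is small.

Fano's inequality says that any rule for choosing among $J$ distributions with pairwise divergences at most $\kappa$ errs with average probability at least $1-(\kappa+\log 2)/\log J$. Here that probability is at least $1/2$.

Since $E\|u\|^4\le 3(E\|u\|^2)^2$, the Paley–Zygmund inequality and (13) give

$$E_x\,|(A+B^Tx)\triangle(A+B'^Tx)|/|A|\ge cw.$$

Consider the rule that chooses the matrix whose region $A+B^Tx$ is nearest, in this distance, to the truncated region of the method. When the rule errs, the truncated region is at distance at least $cw/2$ from the true one. So $E|A\triangle R|/|A|\ge cw/4$ for some $B$. By (12), $\rho+1/n\ge cw^{3/2}$, and the term $1/n$ is absorbed because $n\ge C$.

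*The second term.* Take $B=0$. Let $A$ be the centered ball of volume $q$, and let $A'$ be the surrounding shell of volume $2\delta$. For small $\sigma\ge 0$, let

$$f^{(\sigma)}=(1-\sigma/q)I_A+\tfrac12(1+\sigma/\delta)I_{A'}. \tag{15}$$

Put $Z=|\mathcal R\cap A'|\le 2$. Under $f^{(0)}$, inequality (11) with $\lambda=3/4$ gives $E_0Z\le C(\rho+1/n)$. Under $f^{(\sigma)}$ the ball $A$ has probability $q-\sigma$, so coverage $q$ requires $E_\sigma Z\ge\sigma$.

The log likelihood ratio of $f^{(\sigma)}$ to $f^{(0)}$ is a sum of $n$ iid terms bounded by $C\sigma$. Under $f^{(\sigma)}$, each has mean at most $C\sigma^2$. For $\sigma=c/\sqrt{n\log n}$, Hoeffding's inequality shows that the ratio exceeds $2$ with probability at most $1/n$. Thus

$$\sigma\le E_\sigma Z\le 2E_0Z+2/n\le C(\rho+1/n),$$

and $1/n$ is again absorbed. □

For fixed $m$, Example 1 and Theorem 4 agree up to logarithmic factors. The next two examples take $m=1$ and $n\ge Cp$. They show that both the choice of estimator and the independence of the errors matter.

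**Example 3.** Let $x\sim N_p(0,I)$, and let the errors have the pdf $f^{(0)}$ of (15). Suppose $\mathcal R=x_f^T\hat\beta+\hat R$, where $\hat\beta$ is the least squares slope and $\hat R$ is any set computed from the training data. The least squares pseudodata region of Olive (2015) has this form.

Put $u=\hat\beta-\beta$. Since $x_f$ is symmetric, the triangle inequality gives

$$E_{x_f}|A\triangle R|\ge\tfrac12E_{x_f}|(A-x_f^Tu)\triangle(A+x_f^Tu)|\ge c\min(1,\|u\|).$$

Let $X$ be the predictor matrix and let $\tilde e$ be the vector of centered errors. The normal equations give $\|u\|\ge\|X^T\tilde e\|/\|X\|^2$. Given $\tilde e$, the vector $X^T\tilde e$ is $N_p(0,\|\tilde e\|^2I)$. Also $\|\tilde e\|^2\ge cn$ and $\|X\|^2\le 9n$ with high probability. So $\|u\|\ge c\sqrt{p/n}$ with probability at least $1/2$, and (11) gives $\rho\ge c\sqrt{p/n}$.

**Example 4.** Let $x$ be uniform on the $p$ coordinate vectors, and let $\beta\in[-\delta,\delta]^p$. Given $x$, let $Y$ have pdf on $[-1,1]$ proportional to $1+\epsilon I(|y-x^T\beta|\le t)$, where $t=q/(1+\epsilon\delta)$. Each conditional pdf is unimodal with highest density region $x^T\beta+[-t,t]$. All have the same volume function $V$, which is used in (2). However, $Y-x^T\beta$ is not in general independent of $x$.

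Inequality (11), applied given $x_f$, again yields (12). The divergence per case between two values of $\beta$ is at most $\epsilon^2$. By comparison of volumes, the cube contains $8^p$ points with mutual distances $\|\beta-\beta'\|_1\ge cp$. Take $\epsilon=c\sqrt{p/n}$. The Fano argument above gives $E|A\triangle R|\ge c$ for some $\beta$, so $\rho\ge c\sqrt{p/n}$.

## 4. Polynomial Time Prediction Intervals

In this section $m=1$, and time is counted in operations on real numbers. Let $\mathcal M$ be the family of models

$$Y=x^T\beta+e,\qquad x\sim N_p(0,I),\qquad\|\beta\|\le n,$$

in which $e$ is independent of $x$ and has a pdf $f\le n$. For $m=1$, the models used to prove Theorem 4 are unimodal members of $\mathcal M$.

If $\|\beta-b\|=w$, then $Y-x^Tb$ is distributed as $e+wz$, where $z\sim N(0,1)$ is independent of $e$. Let $F_w$ and $f_w$ be its cdf and pdf, and let $\phi$ be the standard normal pdf. For $w>0$, define

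$$M(w)=w\max_t f_w(t),\qquad\Omega(w)=w\max_{|s-t|\le w}|f_w(s)-f_w(t)|.$$

The next theorem is a technical step toward Theorem 6.

**Theorem 5.** a) For any pdf $f$, $\sup_t|F_w(t)-F(t)|\le CM(w)$.

b) If $f$ is unimodal and $K\ge 1$, then $\sup_t|F_w(t)-F(t)|\le C[K\Omega(w)+\phi(K)]$.

**Proof.** Rescale so that $w=1$. Then $F_1(t)-F(t)=E\int_t^{t+z}f$. Any nonnegative function $f^*$ satisfies

$$\int_{s-1}^{s+1}f^*\le (f^**\phi)(s)/\phi(1). \tag{16}$$

a) By (16), $|\int_t^{t+z}f|\le CM(1)(1+|z|)$. Take expectations.

b) Fix $t$ and put $\omega=4K\Omega(1)+\phi(K)$. Let $|s-t|\le 2K$. By unimodality, $f\le f(s)$ on one of the two half lines ending at $s$. Let $s'$ be the point of that half line at distance $K$ from $s$. Then

$$f_1(t)-4K\Omega(1)\le f_1(s')\le f(s)+\phi(K).$$

So $f\ge a$ on $[t-2K,t+2K]$, where $a=\max(f_1(t)-\omega,0)\le 1$.

Let $f^*=f-aI_{[t-2K,t+2K]}\ge 0$. The part removed is symmetric about $t$, so it contributes nothing to $E\int_t^{t+z}f$. For $|s-t|\le K$,

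$$(f^**\phi)(s)\le f_1(t)+\omega-aP(|z|\le K)\le 2\omega+2\phi(K)\le 4\omega.$$

By (16), $|\int_t^{t+z}f^*|\le C\omega(1+|z|)$ if $|z|\le K$. The event $|z|>K$ contributes at most $2\phi(K)$. □

The list is now built by applying sliced inverse regression (Li 1991) repeatedly to the residuals, with one slice chosen from the data. Let $J=\lceil 3\log_2n\rceil$, and divide the first group into $J$ batches of size $N=\lfloor n_0/J\rfloor$. Put $w_j=n2^{-j}$ and $\mathcal L_0=\{0\}$.

For $j=0,\dots,J-1$ and each $b\in\mathcal L_j$, compute the residuals $r_i=Y_i-x_i^Tb$ in batch $j+1$. For an interval $I$, let $N_I$ be the number of residuals in $I$, and let $S_I=\sum_{r_i\in I}x_i$. Choose $I$ with $N_I\ge1$ to maximize $\|S_I\|/\sqrt{N_I}$, and put $v=S_I/\|S_I\|$. Place the three vectors

$$b,\qquad b+\tfrac34w_jv,\qquad b-\tfrac34w_jv \tag{17}$$

in $\mathcal L_{j+1}$. The final list $\mathcal L_J$ contains all earlier lists and has at most $3^J\le n^6$ members. If $n$ is too small to form the batches, use the list $\{0\}$.

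**Theorem 6.** With the list $\mathcal L_J$, interval (3) is computed in time polynomial in $n$ and $p$, and has coverage at least $q$ for any iid cases.

a) On $\mathcal M$ it has slack $C(p/n)^{1/2}\log^2n$.

b) On the members of $\mathcal M$ with unimodal errors it has slack $C(p/n)^{3/4}\log^3n+C\sqrt{\log n/n}$.

**Proof.** Each maximization involves at most $N^2$ sets of residuals, and step ii) needs one shorth per candidate. This gives the time bound. Coverage follows from Theorem 1a).

Put $L=\log n$, $K=\sqrt{10L}$, and $\eta=\sqrt{pL^3/n}$. Assume that $n$ is large and $\eta\le 1$, since otherwise the stated slacks exceed $1$.

Condition on the first $j$ batches, and fix $b\in\mathcal L_j$ with $w=\|\beta-b\|\le w_j$. The claim is that, with probability at least $1-Cn^{-3}$, either some vector in (17) is within $w_{j+1}$ of $\beta$, or

$$M(w)\le C\eta\quad\text{and}\quad\Omega(w)\le C\eta^{3/2}. \tag{18}$$

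The claim is clear if $w\le w_j/2$. Otherwise let $\theta=(\beta-b)/w$ and $z_i=x_i^T\theta$. The part of $x_i$ orthogonal to $\theta$ is independent of $r_i=e_i+wz_i$. Given the residuals, the part of $S_I/\sqrt{N_I}$ orthogonal to $\theta$ is therefore standard normal in that subspace. By Gaussian concentration and a union bound, with probability at least $1-n^{-3}$ its norm is at most $T=\sqrt p+K$ for all $I$.

Suppose the maximum of $\|S_I\|/\sqrt{N_I}$ is at least $4T$. Then one of $\pm v$ is within $\arcsin(1/4)<1/3$ of $\theta$. The corresponding vector in (17) is within $|w-\frac34w_j|+\frac14w_j\le w_{j+1}$ of $\beta$.

Suppose instead that the maximum is less than $4T$. Then $|\sum_{r_i\in I}z_i|\le 4T\sqrt{N_I}$ for all $I$. Fix a nonrandom interval $I=(s,t]$, and put $\mu=P(r\in I)$. Truncate $z_i$ at $\pm K$ and use Bernstein's inequality. Outside an event of probability $Cn^{-3}$, $N_I\le 2N\mu+CL$ and

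$$\left|\frac1N\sum_{r_i\in I}z_i-E[z;\,r\in I]\right|\le CK\left(\sqrt{\mu L/N}+L/N\right).$$

Direct integration gives $E[z;\,r\le t]=-E\,\phi((t-e)/w)=-wf_w(t)$. Since $1/N\le CL/n$, it follows that

$$w|f_w(s)-f_w(t)|\le C\eta\sqrt\mu+C\eta^2. \tag{19}$$

Only two nonrandom intervals are needed. Taking $s=-\infty$ and $t$ a maximizer of $f_w$ gives $M(w)\le C\eta$. The interval that attains $\Omega(w)$ has length at most $w$, so it has $\mu\le M(w)$. Then (19) gives $\Omega(w)\le C\eta^{3/2}$. This proves the claim.

Apply the claim along one path, starting from $b=0$. With probability at least $1-CJn^{-3}$, some member of $\mathcal L_J$ either satisfies (18) or has $w\le w_J\le n^{-2}$. In the second case, $\sup|F_w-F|\le nw\le 1/n$. In the first case, Theorem 5 bounds $\sup|F_w-F|$ by $C\eta$ in general, and by $C\sqrt L\,\eta^{3/2}$ for unimodal errors. Now use Theorem 1b) with $\gamma=2\sup|F_w-F|$. □

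The gap between a) and b) appears to be unavoidable. In the *continuous learning with errors* problem, $\theta$ is a hidden uniform unit vector in $\mathbb R^k$, and the data are

$$\tilde x_i\sim N_k(0,I),\qquad z_i=\sqrt k\,\tilde x_i^T\theta+\xi_i \pmod 1,\qquad \xi_i\sim N(0,k^{-2}). \tag{20}$$

Under the null distribution, the $z_i$ are iid uniform on $[0,1)$ and independent of the $\tilde x_i$.

The *hardness assumption* is that no algorithm with time and sample size polynomial in $k$ distinguishes (20) from the null with inverse polynomial advantage for all large $k$. Bruna, Regev, Song, and Tang (2021) support this assumption with a quantum reduction from worst case lattice problems. The Gaussian conditioning in the next proof follows an idea of Kim, Lee, Seo, and Song (2023).

**Theorem 7.** Make the hardness assumption. Fix $0<\delta<1$, $\kappa>1$, and $\tau>1/2$, and let $n=\lceil p^\kappa\rceil$. No polynomial time method that outputs intervals has slack $(p/n)^\tau$ on $\mathcal M$ for all large $p$.

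**Proof.** Suppose there is such a method. Let $k=\lfloor p^\alpha\rfloor$, where $0<\alpha<\min(1,(\kappa-1)(2\tau-1))$. Every large $k$ arises in this way, and $n$ and $p$ are polynomial in $k$.

*The error distribution.* Let $\Pi(\ell)=P(|N(0,1)|\le\ell/2)$, and let $\Pi(\ell_0)=q$. For large $p$, choose an integer $j_0$ so that $a=\ell_0/(2j_0+1/2)$ satisfies

$$\tfrac18\sqrt{p/(nk)}\le a\le\tfrac14\sqrt{p/(nk)}.$$

Both $(p/n)^\tau$ and $1/n$ are $o(a)$.

Let $e'\sim N(0,1)$ and $\xi\sim N(0,k^{-2})$ be independent, and let $e$ be the point of $a(\xi+\mathbb Z)$ nearest to $e'$. The pdf of $e$ at $t$ is at most $\sum_jk\phi(k(t/a-j))\le k+1\le n$.

If $|\xi|\le 1/16$ and $|e'|<(j_0+7/16)a$, then $|e|\le(j_0+1/16)a$. So an interval of length $\ell_1=\ell_0-3a/8$ has probability at least

$$\Pi(\ell_0+3a/8)-2\exp(-k^2/512)\ge q+ca.$$

Hence, for large $p$,

$$V_F\big(q+(p/n)^\tau\big)\le\ell_1\qquad\text{and}\qquad\Pi(\ell_1)\le q-ca. \tag{21}$$

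*Making regression data.* Take $n+1$ cases from the problem to be solved. Two events below have probability at most $\exp(-cp)$. Stopping on these events changes the probabilities that follow by $o(a)$.

Draw $s$ distributed as the norm of a $N_p(0,I/(10n))$ vector, and stop if $s<a\sqrt k$. Append $p-k$ independent standard normal coordinates to each $\tilde x_i$. Add $\sqrt{s^2/a^2-k}$ times the first new coordinate to $z_i$, modulo $1$. Then apply one uniformly random rotation to all the enlarged vectors, obtaining $x_i\sim N_p(0,I)$. Under (20),

$$z_i=x_i^T\beta_1/a+\xi_i\pmod 1,$$

where the unknown vector $\beta_1\sim N_p(0,I/(10n))$ is independent of the $x_i$ and $\xi_i$. Under the null, the $z_i$ remain uniform and independent.

Let $X$ have rows $x_i^T$, and put $\Gamma=(I+X^TX)^{-1}$. Stop unless $\Gamma-I/(10n)$ is positive semidefinite. Draw

$$Y'\sim N_{n+1}(0,I+XX^T),\qquad\text{then}\qquad\beta_0\sim N_p\big(\Gamma X^TY',\ \Gamma-I/(10n)\big).$$

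Under (20), given $(X,Y')$, the vector $\beta=\beta_0+\beta_1$ is $N_p(\Gamma X^TY',\Gamma)$. This is the posterior distribution in the normal linear model with a standard normal prior. Therefore $Y'=X\beta+e'$, where $X$, $\beta\sim N_p(0,I)$, $e'\sim N_{n+1}(0,I)$, and the $\xi_i$ are independent.

Finally, let $Y_i$ be the point of $x_i^T\beta_0+a(z_i+\mathbb Z)$ nearest to $Y_i'$.

*The test.* Run the method on the first $n$ cases, with $x_f=x_{n+1}$. Accept if the interval has length at most $\ell_1$ and contains $Y_{n+1}$.

Under (20), the grid for $Y_i$ is $x_i^T\beta+a(\xi_i+\mathbb Z)$. So the cases follow the linear model with error distribution $F$, and $\|\beta\|\le n$ except with probability $o(a)$. By (2) and (21), the test accepts with probability at least $q-o(a)$.

Under the null, $Y_i$ is $Y_i'$ plus independent uniform noise, and $(X,Y')$ still has the distribution of the normal linear model. Thus $Y_{n+1}$ includes a standard normal summand that is independent of its other summands and of the interval. The test accepts with probability at most $\Pi(\ell_1)+o(a)\le q-ca+o(a)$.

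The advantage is at least $ca/2$, which is inverse polynomial in $k$. This contradicts the assumption. □

For example, let $n=p^2$ and ignore logarithms. Theorem 3 gives slack $p^{-3/4}$ for all errors, and Theorem 6 gives the same slack in polynomial time on the unimodal part of $\mathcal M$. Under the hardness assumption, the best polynomial time slack on all of $\mathcal M$ is $p^{-1/2+o(1)}$.

## 5. Discussion

In linear regression with independent errors and a fixed number of responses, the worst case cost of estimating the coefficients has exponent $3/4$. The worst errors are not exotic. Their pdf is symmetric and unimodal, with a small jump at the boundary of the highest density region. The jump is large enough to make misplacing the region costly, but too small to improve the rate at which the coefficients can be estimated.

The list in step i) may also contain the least squares fit or any other fit. By Theorem 1, the region then does as well as the best candidate, apart from the slack $3\epsilon_n$. Hence faster rates available for smooth errors are retained up to that term.

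Several questions remain. The logarithmic factors have not been determined, nor has the best dependence on $m$ of the second term in (10). The polynomial time result uses normal predictors and a long list, and no claim is made that the algorithm is fast in practice. It would be useful to know which other predictor distributions allow the exponent $3/4$ in polynomial time, and whether the same exponent holds for the time series intervals of Olive (2015).
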